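# A variable sample size method with an optimal number of passes for equality constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The Sample Average Approximation of an equality constrained problem with $n\ge2$ variables and $N$ samples is considered. We determine how many passes through the sample a first-order method needs in order to reach a Karush-Kuhn-Tucker residual $N^{-a}$ as $N\to\infty$. The problems have uniformly bounded derivatives and satisfy a regularity condition and a residual error bound, with a sufficiently large fixed constant. Linear independence of the constraint gradients is not required. If $0<a<n/2$ and $2a$ is not an integer, the optimal worst-case number of passes is exactly $\lfloor 2a\rfloor+o(1)$. For $a\ge n/2$ it is $n\log(2a)/\log n$ up to absolute constant factors. The lower bounds hold for all randomized methods. The upper bounds are attained by a variable sample size method whose safeguard preserves the global convergence theorem of Krejić, Krklec Jerinkić and Rožnjik.

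**Keywords** stochastic optimization · equality constraints · variable sample size · penalty method · oracle complexity

## 1 Introduction

We are concerned with the problem

$$\min_x f(x),\quad\text{subject to } E(H(x,\xi))=0,\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is deterministic, $\xi$ is a random vector and $H(x,\xi)\in\mathbb R^m$. Given a sample $\xi_1,\dots,\xi_N$, put $H_i=H(\cdot,\xi_i)$. The Sample Average Approximation (SAA) of (1) is

$$\min_x f(x),\quad\text{subject to } h(x):=\frac1N\sum_{i=1}^NH_i(x)=0.\tag{2}$$

An *evaluation* returns $H_i(x)$ and $\nabla H_i(x)$ for one index $i$ and one point $x$. A *pass* is $N$ evaluations. Work with $f$ is not counted.

Krejić, Krklec Jerinkić and Rožnjik [9] solve (2) by a quadratic penalty line search method with variable sample size. Their main result, Theorem 2 of [9], concerns the accumulation points of a distinguished subsequence of the iterates. Each of them is stationary for $\|h\|^2$, and it is a Karush-Kuhn-Tucker (KKT) point if the Linear Independence Constraint Qualification (LICQ) holds there. The theorem does not bound the cost, and the savings are shown numerically. Unbounded samples are treated in [10].

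Cost bounds came later. For (1), see [1,3,6]. The best order reported in [6] is the $O(\varepsilon^{-3})$ of [3], which exceeds $N^{3/2}$ once $\varepsilon<N^{-1/2}$. For (2), the closest work is the progressive sampling method of Curtis, Guo and Robinson [4]. It finds approximate second-order points under uniform LICQ and a strong Morse condition, and in [5] it is combined with a locally linearly convergent solver. At accuracy $N^{-a}$, a linear rate that does not improve with $N$ gives a bound of order $\log N$ passes.

For well conditioned, strongly convex, unconstrained sums, Hannah et al. [8] obtain the order $\log(1/\varepsilon)/\log N$ passes. They also give a lower bound, up to constants, for a restricted class of methods. Subsampled Newton methods have rates of the same kind [7].

We add to the theorem of [9] a cost bound and show that it is optimal. The dimensions are fixed, $n\ge2$ and $N\to\infty$. The problems satisfy Assumptions 1–3 below, namely bounded derivatives, a regularity condition and an error bound for the KKT residual, with a fixed constant $K\ge K_0(n)$. LICQ is not assumed. Then the optimal worst-case cost of a residual $N^{-a}$ is

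- $(\lfloor2a\rfloor+o(1))N$, if $0<a<n/2$ and $2a$ is not an integer;
- of order $Nn\log(2a)/\log n$, with absolute constants, if $a\ge n/2$.

Thus the number of passes stays bounded at every polynomial accuracy. In the first range, all savings come in whole passes, and no rule for varying the sample size can lower the leading constant. To our knowledge, neither the exact constant nor the lower bound in fixed dimension was known, even without constraints.

The upper bound combines known ideas. These are the Levenberg-Marquardt step under an error bound [15], the reuse of one matrix for several steps [12], and the gain of a factor $N^{-1/2}$ per step, familiar from iterated estimators in statistics [11]. The lower bound uses Gaussian conditioning, as in [13]. Doubly logarithmic lower bounds for second-order methods appear in [2]. The new parts are the phase argument of Lemma 5, which loses no constant against adaptive sampling, and its repetition on nested scales.

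Section 2 describes the algorithm and Section 3 bounds its cost. Section 4 contains the lower bound and the main theorem. Conclusions and two facts on Gaussian matrices close the paper.

The symbol $\|\cdot\|$ stands for the Euclidean norm of all entries of a vector, matrix or array. We write $\mu=\log N$ and assume $N\ge3$.

## 2 The Algorithm

For a list $S$ of indices, let $h_S$ be the average of $H_i$ over $S$. For $w=(x,\lambda)\in\mathbb R^{n+m}$ define

$$F_S(w)=\big(\nabla f(x)+\nabla h_S(x)^T\lambda,\ h_S(x)\big).$$

The subscript is omitted for the full sample. The KKT pairs of (2) form the set $Z=F^{-1}(0)$, and $\|F(w)\|$ is the *residual* at $w$.

Let $J(w;S,\sigma)$ be the matrix with columns

$$\frac{F_S(w+\sigma e_i)-F_S(w)}{\sigma},\qquad i=1,\dots,n+m,$$

where the $e_i$ are the coordinate vectors. Changing $\lambda$ needs no evaluation, so this matrix costs $n|S|$ evaluations in addition to those at $w$. For $\nu>0$, the Levenberg-Marquardt step is

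$$\Delta(y,J,\nu)=\arg\min_\Delta\ \|y+J\Delta\|^2+\nu^2\|\Delta\|^2 .$$

The method first locates a solution with a small sample. It then reaches the level $N^{-1/2}$, up to logarithms, with a sample of size $o(N)$. Only after that does it use the full sample.

**Algorithm 1**

**Step 0** Input: $x_0\in\mathbb R^n$, $\beta,\eta\in(0,1)$ and an integer $s\ge1$. Draw independent lists $S_1$ and $S_2$ of sizes $\lceil\sqrt N\rceil$ and $\lceil N/\mu^2\rceil$, uniformly with replacement from $\{1,\dots,N\}$.

**Step 1** Let $\phi=f+\mu\|h_{S_1}\|^2$. Starting at $x_0$, repeat $x\leftarrow x-\alpha\nabla\phi(x)$, where $\alpha$ is the first of $1,\beta,\beta^2,\dots$ such that

$$\phi(x-\alpha\nabla\phi(x))\le\phi(x)-\eta\alpha\|\nabla\phi(x)\|^2.\tag{3}$$

Finish when $\|\nabla\phi(x)\|\le1/\mu$, or when $\lceil\mu^5\rceil$ trial points have been used. Set $w=(x,2\mu h_{S_1}(x))$.

**Step 2** Compute $J=J(w;S_2,1/\mu)$. Repeat $\lceil\mu\rceil$ times: $w\leftarrow w+\Delta(F_{S_2}(w),J,\mu^{-1/2})$.

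**Step 3** For $l=0,1,2,\dots$ perform the following cycle.

1. If $l=0$, set $S=S_2$ and $\sigma_0=\max\{\|F(w)\|,\mu^2/\sqrt N\}$. Otherwise let $S$ be the full sample and set $\sigma_l=\|F(w)\|$.
2. Compute $J=J(w;S,\sigma_l)$.
3. For $j=1,\dots,s$, set $w\leftarrow w+\Delta(F(w),J,\mu\sigma_l)$ and call the result $w_{l,j}$.

Whenever $F$ is computed at a new iterate, stop if it vanishes. Go to Step 4 if the residual exceeds half of the residual at the preceding iterate of Step 3.

**Step 4** Run Algorithm 1 of [9] from the current $x$.

If the method stops at a zero of $F$, all later $w_{l,j}$ are defined to be that point. The constant $K$ of the next section is not an input.

## 3 Convergence analysis

We first record that the guarantee of [9] is preserved for every $N$.

**Lemma 1** *Suppose that $f$ and all $H_i$ are continuously differentiable. Either Step 4 is entered after finitely many evaluations, and then Theorem 2 of [9] applies under its own assumptions, or $F(w_{l,j})\to0$. In the latter case every accumulation point of the primal iterates is feasible, and it is a KKT point if LICQ holds there.*

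*Proof* Steps 1 and 2 are finite. If Step 4 is never entered, the residual is at least halved by each step of Step 3, so it tends to zero. Hence accumulation points are feasible. If $\nabla h$ has full row rank at such a point, the relation $\nabla f(x)+\nabla h(x)^T\lambda\to0$ forces $\lambda$ to converge along the corresponding subsequence. Its limit is a Lagrange multiplier. □

For the cost bound, fix $K\ge1$. In this section $C$ and $c$ denote positive constants that depend only on $n,m,K,s,\beta,\eta$. We take $N$ above a threshold that depends on the same quantities.

**Assumption 1** *The functions $f$ and $H_i$ are twice continuously differentiable, $f(x_0)-\inf f\le K$ and $\|h(x_0)\|\le K$. On $\mathbb R^n$, the norms $\|\nabla f\|$, $\|\nabla^2f\|$ and the Lipschitz constant of $\nabla^2f$ are at most $K$. There are numbers $K_i$ with $\frac1N\sum_iK_i^2\le K^2$ that bound $\|H_i-h\|$, $\|\nabla H_i\|$, $\|\nabla^2H_i\|$ and the Lipschitz constant of $\nabla^2H_i$ on $\mathbb R^n$.*

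Define

$$D_S(x)=\|h_S(x)-h(x)\|+\|\nabla h_S(x)-\nabla h(x)\|+\|\nabla^2h_S(x)-\nabla^2h(x)\|.$$

**Lemma 2** *Suppose that Assumption 1 holds. If $S$ consists of $M$ independent uniform indices and $X$ is a fixed closed ball of radius $R\ge1$, then $E\max_XD_S\le CR/\sqrt M$.*

*Proof* We use the following consequence of [14, Example 19.7 and Corollary 19.35]. Let $g_x$, $x\in X$, be real functions on a probability space with $|g_x|\le G$ and $|g_x-g_{x'}|\le G\|x-x'\|$. Then the expected supremum over $X$ of the error of the mean of $M$ independent draws is at most $C_nR\|G\|_{L^2}/\sqrt M$. Apply this to each entry of $H_i-h$, $\nabla H_i$ and $\nabla^2H_i$, with $i$ uniform and $G(i)=K_i+K$. □

The next condition is common in the analysis of penalty methods [1,6]. It excludes infeasible stationary points of $\|h\|^2$.

**Assumption 2** *For all $x$ we have $\|h(x)\|\le K\|\nabla h(x)^Th(x)\|$.*

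**Lemma 3** *Suppose that Assumptions 1–2 hold. With probability at least $1-C/\mu$, the output $w^1=(x^1,\lambda^1)$ of Step 1 satisfies $\|F(w^1)\|\le C/\mu$ and $\|\lambda^1\|\le K^2+C/\mu$.*

*Proof* By Chebyshev's inequality, the average of $K_i$ over $S_1$ is at most $2K$ with probability at least $1-N^{-1/2}$. By Lemma 2, we have $D_{S_1}\le\mu^{-3}$ on the ball of radius $\mu^3$ around $x_0$, with probability at least $1-C\mu^6N^{-1/4}$. Assume that both events occur.

Then $\phi(x_0)-\inf f\le C\mu$. Since $\phi$ decreases, every iterate satisfies $\|h_{S_1}\|\le C$ and $\|\nabla\phi\|\le C\mu$. Moreover $\|\nabla^2\phi\|\le C\mu$ within unit distance of it. Therefore (3) holds for all $\alpha\le c/\mu$.

Each iteration thus uses $O(\log\mu)$ trial points and decreases $\phi$ by at least $c\mu^{-3}$. There are at most $C\mu^4$ iterations, so the limit on trial points is not reached. By (3), each step has length at most $\mu/\eta$ times the decrease of $\phi$. Hence $\|x^1-x_0\|\le C\mu^2\le\mu^3$.

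At $x^1$ we have $\|\nabla f+\nabla h_{S_1}^T\lambda^1\|\le1/\mu$ and $\|\lambda^1\|\le C\mu$. The bound on $D_{S_1}$ gives

$$\|\nabla f(x^1)+\nabla h(x^1)^T\lambda^1\|\le C/\mu,\qquad\|\lambda^1-2\mu h(x^1)\|\le2\mu^{-2}.$$

By Assumption 2,

$$2\mu\|h(x^1)\|\le K\|\nabla h(x^1)^T\,2\mu h(x^1)\|\le K^2+C/\mu .$$

Both assertions follow. □

**Assumption 3** *If $\|\lambda\|\le K^2+1$ and $\|F(w)\|\le1/K$, then $\operatorname{dist}(w,Z)\le K\|F(w)\|$.*

Under Assumption 1, uniform LICQ and the strong Morse condition of [4] imply Assumptions 2–3 with a suitable $K$. Indeed, they bound the inverse of $F'$ at points of small residual, and the Newton-Kantorovich theorem applies. Assumptions 2–3 also allow repeated constraints and nonisolated solutions.

**Lemma 4** *Suppose that Assumptions 1 and 3 hold. There is a constant $c>0$ with the following property. Let $\|\lambda\|\le K^2+1$ and*

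$$\varepsilon:=\|F(w)\|\le\nu\le c,\qquad\|J-F'(w)\|\le\nu,\qquad\|y-F(w)\|\le\kappa\le\nu^2 .$$

*Then $\Delta=\Delta(y,J,\nu)$ satisfies*

$$\|\Delta\|\le C\varepsilon+\kappa/\nu,\qquad\|F(w+\Delta)\|\le C(\nu\varepsilon+\kappa).$$

*Proof* The map $F'$ is $C$-Lipschitz on the convex set $\{\|\lambda\|\le K^2+2\}$. Choose $\bar\Delta$ with $w+\bar\Delta\in Z$ and $\|\bar\Delta\|\le K\varepsilon\le1$. Taylor's formula gives

$$\|y+J\bar\Delta\|\le\kappa+\nu\|\bar\Delta\|+C\|\bar\Delta\|^2\le\kappa+C\nu\varepsilon .$$

By minimality of $\Delta$, both $\|y+J\Delta\|$ and $\nu\|\Delta\|$ are at most $\kappa+C\nu\varepsilon$. This proves the first bound and shows that $\|\Delta\|\le C\nu\le1$. Finally,

$$\|F(w+\Delta)\|\le\|y+J\Delta\|+\kappa+\nu\|\Delta\|+C\|\Delta\|^2\le C(\nu\varepsilon+\kappa).\qquad\square$$

**Theorem 1** *Suppose that Assumptions 1–3 hold, and let $\tau=(\log N)^5/\sqrt N$. For all sufficiently large $N$, the following statements hold with probability at least $1-C/\log N$.*

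*(i) Steps 1–2 use at most $CN/\log N$ evaluations and produce a point with residual at most $\tau$.*

*(ii) For all $l\ge0$ and $1\le j\le s$, the point $w_{l,j}$ is obtained with at most $(l(n+s)+j+C/\log N)N$ evaluations, and*

$$\|F(w_{l,j})\|\le\tau^{(j+1)(s+1)^l}.\tag{4}$$

*(iii) Step 4 is never entered, and the iterates converge to a KKT pair of (2).*

*Proof* Put $\delta=\mu^2/\sqrt N$. Assume the event of Lemma 3, and assume that $D_{S_2}\le\delta$ on the unit ball around $x^1$. Since $S_2$ is independent of $x^1$, Lemma 2 shows that this has probability at least $1-C/\mu$.

On $\mathcal B=\{w:\|w-w^1\|\le1/2\}$ we then have $\|\lambda\|\le K^2+1$ and $\|F_{S_2}-F\|+\|F_{S_2}'-F'\|\le C\delta$. Each column of a difference matrix is an average of derivatives along a segment. Hence, whenever the difference points lie in $\mathcal B$,

$$\|J(w;S_2,\sigma)-F'(w)\|\le C(\sigma+\delta).\tag{5}$$

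For the full sample, (5) holds without $\delta$.

Let $\varepsilon_j$ be the residual after $j$ repetitions in Step 2. Suppose that the iterates so far are within $\mu^{-3/4}$ of $w^1$ and have residuals at most $\mu^{-1/2}$. Then Lemma 4 applies with $\nu=\mu^{-1/2}$ and $\kappa=C\delta$, and it gives $\varepsilon_{j+1}\le\varepsilon_j/3+C\delta$. Consequently

$$\varepsilon_j\le C3^{-j}/\mu+C\delta ,$$

and the step lengths add up to at most $C/\mu+C\mu^{3/2}\delta\le\mu^{-3/4}$. This closes the induction. After $\lceil\mu\rceil$ repetitions the residual is at most $C\delta\le\tau$. The number of evaluations is at most $C\mu^5\sqrt N+C\mu|S_2|\le CN/\mu$, which proves (i).

We now have $\sigma_0\le C\delta$, so $\mu^2\sigma_0\le\tau$. Consider cycle $l$, starting at $w$, with $\sigma_l\le\sigma_0$. By (5), $\|J-F'(w)\|\le C\sigma_l$; for $l=0$ we use $\delta\le\sigma_0$.

As long as the iterates are within $\sqrt\mu\,\sigma_l$ of $w$ and have residuals at most $\sigma_l$, Lemma 4 applies with $\nu=\mu\sigma_l$ and $\kappa=0$. Each step then has length at most $C$ times the current residual. It multiplies the residual by at most

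$$C\mu\sigma_l\le\mu^2\sigma_l\le\tau\le1/2 .$$

The step lengths in the cycle add up to at most $C\sigma_l\le\sqrt\mu\,\sigma_l$, which closes the induction within the cycle. The lengths of all steps of Step 3 add up to at most $C\delta$. So all iterates and difference points stay in $\mathcal B$, and (iii) follows.

We have also shown that $\mu^2\|F(w_{l,j})\|\le(\mu^2\sigma_l)^{j+1}$. Since $\sigma_{l+1}=\|F(w_{l,s})\|$, induction on $l$ gives (4).

Each step of Step 3 uses one pass. The matrix of cycle 0 costs $O(|S_2|)$ evaluations, and each later matrix costs $n$ additional passes. This gives the count in (ii). □

## 4 Optimality of the cost

Let $\mathcal P_N(K)$ be the class of problems (2) that satisfy Assumptions 1–3 with $x_0=0$. A *method* knows $f$ and may use randomness. It chooses each index and point as an arbitrary measurable function of earlier answers, and it returns a pair $w$.

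We begin with a linear estimation problem. Fix $d\ge1$ and $\vartheta>0$. Let $b_1,\dots,b_N,A_1,\dots,A_N$ be independent, with

$$b_i\sim\mathcal N(0,\vartheta^2I_d),\qquad A_i=\vartheta(G_i+G_i^T)/\sqrt2 ,\tag{6}$$

where $G_i$ is a $d\times d$ matrix of independent standard normal entries. Bars denote averages over $i$. A *query* $(i,y)$, with $y\in\mathbb R^d$, is answered by $(b_i,A_iy)$. Given $r\in(0,1]$ and a symmetric $Q$ with $\|Q-I\|\le N^{-1/4}$, the aim is to locate

$$z=-(Q+r\bar A)^{-1}\bar b .$$

At any time, $\Pi_i$ denotes the orthogonal projection onto the orthogonal complement of the vectors submitted so far with index $i$. In the next lemma and in the Appendix, constants depend only on $d$, $\vartheta$ and $\gamma$, and $N$ is large.

**Lemma 5** *Let $1\le p\le d$ be an integer and $\gamma\in(0,1)$. A deterministic strategy makes $T\le(p-\gamma)N$ adaptive queries and then names $k$ points. With probability at least $1-C/\mu$, each of these points is farther than $r^{p-1}N^{-p/2}\mu^{-p}/k$ from $z$.*

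*Proof* Choose a finite set $\mathcal E$ of unit vectors such that every unit vector has inner product at least $0.9$ with one of them. Put $M=\lfloor\gamma N/(2p^2|\mathcal E|)\rfloor$, so that $M\ge cN$.

Call an index $i$ *alive for* $e\in\mathcal E$ if it has been queried at most $p-1$ times and $\|\Pi_ie\|\ge0.9$. An index that ceases to be alive never becomes alive again.

At time $T$, at least $\gamma N/p$ indices have been queried at most $p-1$ times. For each of them $\Pi_i\ne0$, because $p\le d$, so it is alive for some $e$. Hence the events

$$\mathcal A_e=\{\text{more than }pM\text{ indices are alive for }e\text{ at time }T\},\qquad e\in\mathcal E,$$

cover the probability space. It suffices to bound the probability of failure on each $\mathcal A_e$. Fix $e$.

*Phases.* Set $T_{-1}=0$. For $j=0,\dots,p-1$, phase $j$ starts at time $T_{j-1}$. It ends at the first time $T_j\ge T_{j-1}$ at which at most $M$ alive indices remain unqueried in this phase. If there is no such time, set $T_j=T$. Let $U_j$ be the set of indices that are alive at $T_j$ and were not queried in phase $j$. The $T_j$ are stopping times.

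On $\mathcal A_e$, each phase starts with more than $M$ alive indices, and one query removes at most one of them from consideration. Hence $|U_j|\ge M$.

Also $T_{p-1}=T$ on $\mathcal A_e$. Otherwise $|U_j|\le M$ for all $p$ phases. An index alive at time $T$ has been queried at most $p-1$ times, so it belongs to some $U_j$. This would leave at most $pM$ alive indices.

*Induction over the phases.* Put $\rho_j=r^jN^{-(j+1)/2}\mu^{-j}$. We claim that there are events $\mathcal H_j$ with $P(\mathcal A_e\setminus\mathcal H_j)\le C/\mu$ such that

$$P\big(\mathcal H_j\cap\{|\tilde e^Tz-t|\le\varepsilon\}\big)\le C\varepsilon/\rho_j .\tag{7}$$

Here $\varepsilon>0$ is arbitrary. The real number $t$ and the unit vector $\tilde e$, with $\tilde e^Te\ge0.9$, may be any functions of the answers up to $T_j$.

For $j=0$, take $\mathcal H_0=\{|U_0|\ge M,\ \|\bar A\|\le N^{-1/4}\}$. Condition on the answers up to $T_0$, on all $A_i$, and on the $b_i$ with $i\notin U_0$. By Lemma 6 in the Appendix, $\tilde e^Tz$ is then Gaussian. On $\mathcal H_0$ its standard deviation is at least $cN^{-1/2}$. This gives (7). Chebyshev's inequality gives $P(\|\bar A\|>N^{-1/4})\le CN^{-1/2}$.

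Let $j\ge1$. At time $T_{j-1}$, define $\tilde e_i=\Pi_ie/\|\Pi_ie\|$ for alive $i$, and $\tilde e_i=e$ for the other indices. Apply (7) for phase $j-1$ to each $\tilde e_i$, with $t=0$ and $\varepsilon=\rho_{j-1}/\mu$. By Markov's inequality, outside a subset of $\mathcal H_{j-1}$ of probability at most $C/\mu$, at most $M/2$ indices satisfy $|\tilde e_i^Tz|\le\rho_{j-1}/\mu$.

For $i\in U_j$, the projection $\Pi_i$ does not change during phase $j$, and $\|\Pi_iz\|\ge|\tilde e_i^Tz|$. Therefore, on $\mathcal A_e$ and outside an event of probability at most $C/\mu$,

$$\frac1N\Big(\sum_{i\in U_j}\|\Pi_iz\|^2\Big)^{1/2}\ge\frac{\sqrt{M/2}}{N}\cdot\frac{\rho_{j-1}}{\mu}\ge\frac{c\rho_j}{r}.\tag{8}$$

For these $i$, both $\tilde e_i$ and $\tilde e$ have inner product at least $0.9$ with $e$. So

$$\|\Pi_i\tilde e\|\ge\tilde e_i^T\tilde e\ge2(0.9)^2-1>1/2 .$$

Now condition on the answers up to $T_j$, on all $b_i$, and on the $A_i$ with $i\notin U_j$. Write

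$$Y=\frac1N\sum_{i\in U_j}\Pi_iA_i\Pi_i,\qquad B=Q+r(\bar A-Y),$$

so that $z=-(B+rY)^{-1}\bar b$. By Lemma 6, $B$ is determined by the conditioning and $Y$ has the law required in Lemma 7. Both $\|\bar A\|$ and $\|Y\|$ have second moments at most $C/N$. Hence $\|B-I\|\le3N^{-1/4}$ with probability at least $1-CN^{-1/2}$.

Let $\mathcal H_j$ be the intersection of this event, the event that the left side of (8) is at least $c\rho_j/r$, and the event $\mathcal H$ of Lemma 7. That lemma gives (7), and the claim is proved.

*The named points.* For each named point $y$, apply (7) with $j=p-1$, $\tilde e=e$ and $\varepsilon=\rho_{p-1}/(k\mu)$. Take $t=e^Ty$ when $T_{p-1}=T$, and $t=0$ otherwise. Summing over the $k$ points finishes the proof. □

We now embed this problem in (2), on several nested scales.

**Theorem 2** *For every $n\ge2$ there is $K_0=K_0(n)$ with the following property. Fix $m\ge1$, $K\ge K_0$, $\gamma\in(0,1)$, integers $L\ge0$ and $1\le p\le n-1$, and*

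$$a>\frac p2+2(p+1)(n^L-1).\tag{9}$$

*There is a random problem that belongs to $\mathcal P_N(K)$ with probability $1-o(1)$ as $N\to\infty$, and on which every method using at most $(L(n-1)+p-\gamma)N$ evaluations attains $\|F(w)\|\le N^{-a}$ with probability $o(1)$. The last bound is uniform over the methods.*

*Proof* Let $d=n-1$ and $x=(u,v)\in\mathbb R^d\times\mathbb R$. Fix smooth functions $q$, $\omega$ and $\chi$ as follows.

- The function $q\ge0$ has bounded derivatives of orders one to three. It satisfies $q(u)=\|u\|^2/2$ for $\|u\|\le1$, and $\|\nabla q(u)\|\ge1$ for $\|u\|\ge1$.
- The function $\omega$ has compact support, and $\omega(v)=v$ for $|v|\le1$.
- The function $\chi$ equals $1$ for $\|y\|\le1/2$ and vanishes for $\|y\|\ge1$.

For each level $l=0,\dots,L$, take an independent family $(b_{i,l},A_{i,l})$ as in (6), with $\vartheta=1/(L+1)$. Put $r_l=N^{-2(n^l-1)}$, $u_0=0$, $Q_0=I$ and

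$$Q_{l+1}=Q_l+r_l\bar A_l,\qquad u_{l+1}=u_l-r_l^2\,Q_{l+1}^{-1}\bar b_l .$$

The inverses exist almost surely. Define

$$g_{i,l}(u)=r_l^3\,\chi(y)\Big(b_{i,l}^Ty+\tfrac12y^TA_{i,l}y\Big),\qquad y=\frac{u-u_l}{r_l},$$

and consider the problem with

$$f(x)=q(u)+\omega(v),\qquad H_i(x)=\Big(\sum_{l=0}^Lg_{i,l}(u)-v,\ 0,\dots,0\Big).$$

Write $\bar g=\frac1N\sum_{i,l}g_{i,l}$.

*Membership in the class.* The function $g_{i,l}$ and its derivatives up to order three are bounded by $C_n(\|b_{i,l}\|+\|A_{i,l}\|)$. By the choice of $\vartheta$, the sum of these bounds over $l$ has a second moment bounded in terms of $n$ alone. The law of large numbers gives Assumption 1, with a constant depending only on $n$, with probability $1-o(1)$. Assumption 2 holds because the first constraint has derivative $-1$ in $v$.

With probability $1-o(1)$ we have $\|\bar b_l\|+\|\bar A_l\|\le N^{-1/4}/(L+1)$ for all $l$. Then, for large $N$, the following hold:

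- $\|Q_l-I\|\le N^{-1/4}$ for all $l$;
- the ball of radius $r_{l+1}$ around $u_{l+1}$ lies in the ball of radius $r_l/2$ around $u_l$;
- $\bar g$ and its first two derivatives are bounded by $1/8$.

By induction on $l$, the sum of $q$ and the averaged terms of levels $0,\dots,l$ is quadratic on the ball of radius $r_l/2$ around $u_l$. Its Hessian there is $Q_{l+1}$ and its stationary point is $u_{l+1}$. So $u^*=u_{L+1}$ is stationary for $q+\bar g$.

The components of $F$ that do not vanish identically are

$$\nabla q(u)+\lambda_1\nabla\bar g(u),\qquad\omega'(v)-\lambda_1,\qquad\bar g(u)-v .$$

Suppose that $\varepsilon=\|F(w)\|\le1/4$. Then $|v|<1$, so $|\lambda_1-1|\le\varepsilon$ and $\|\nabla(q+\bar g)(u)\|\le2\varepsilon$. This forces $\|u\|<1$. On the unit ball, $q+\bar g$ is strongly convex with modulus $1/2$, and therefore

$$\|u-u^*\|\le4\|F(w)\| .\tag{10}$$

Also $|v-\bar g(u^*)|\le2\varepsilon$, and the remaining multipliers are free. So $\operatorname{dist}(w,Z)\le7\varepsilon$. Assumption 3 thus holds for every $K\ge7$, and this determines $K_0$.

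*Progress through the levels.* By conditioning on its random seed, we may assume that the method is deterministic. Put $\gamma'=\gamma/(L+2)$. Divide the evaluations into consecutive blocks $0,\dots,L$. The first $L$ blocks have length $\lfloor(d-\gamma')N\rfloor$, and the last has length $\lfloor(p-\gamma')N\rfloor$. For large $N$ they cover the budget, and we pad the run with dummy evaluations.

Let *problem $l$* be obtained by keeping only levels $0,\dots,l$. For $l<L$, let $\mathcal G_l$ be the event that, in the run on problem $l$, the $u$-components of all points of blocks $0,\dots,l$ are farther than $r_{l+1}$ from $u_{l+1}$. This event depends only on levels $0,\dots,l$. When it occurs, the runs on problems $l$ and $l+1$ coincide during those blocks.

We show by induction that $P(\mathcal G_l)=1-o(1)$. Condition on the levels below $l$. Assume that $\|Q_l-I\|\le N^{-1/4}$ and, if $l\ge1$, that $\mathcal G_{l-1}$ occurs. Then the blocks before block $l$ do not involve the variables of level $l$.

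An evaluation of $H_i$ at $(u,v)$ in block $l$ can be simulated by the single query $(i,(u-u_l)/r_l)$. Moreover $u_{l+1}=u_l+r_l^2z$, where $z$ is the target of Lemma 5 for $Q=Q_l$ and $r=r_l$.

Apply that lemma with $d$ and $\gamma'$ in place of $p$ and $\gamma$. Name the $O(N)$ points $(u-u_l)/r_l^2$ that correspond to blocks $0,\dots,l$. With probability $1-o(1)$, each such $u$ satisfies

$$\|u-u_{l+1}\|\ge c\,r_l^{\,n}N^{-(n+1)/2}\mu^{-d}>r_l^{\,n}N^{-2(n-1)}=r_{l+1}.$$

The strict inequality holds for large $N$ because $n\ge2$. This completes the induction.

At level $L$, use the same simulation with the given $p$, and name only the returned point. With probability $1-o(1)$ it satisfies

$$\|u-u^*\|\ge r_L^{\,p+1}N^{-p/2}\mu^{-p}.$$

By (9), the right side exceeds $4N^{-a}$ for large $N$. The assertion follows from (10). □

For $L=0$, the $H_i$ above are an independent sample from one distribution that does not depend on $N$. The lower bound therefore holds even for a method that knows problem (1) completely. For $m=1$, the solution also satisfies LICQ and the second-order sufficient condition.

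Let $\operatorname{cost}(N,\varepsilon)$ be the least number of evaluations with which some method attains $\|F(w)\|\le\varepsilon$, with probability at least $1/2$, on every problem in $\mathcal P_N(K)$. We can now state the main result.

**Theorem 3** *Fix $n\ge2$, $m\ge1$ and $K\ge K_0(n)$.*

*(i) If $0<a<n/2$ and $2a$ is not an integer, then*

$$\lim_{N\to\infty}\frac{\operatorname{cost}(N,N^{-a})}{N}=\lfloor2a\rfloor .$$

*(ii) If $a\ge n/2$ and $\ell=\lfloor\log(2a)/\log n\rfloor$, then all limit points of $\operatorname{cost}(N,N^{-a})/N$ lie between*

$$(n-1)\max\{1,\ell-2\}\quad\text{and}\quad(2n-1)\ell+n-1 .$$

*In particular, they lie between $n\ell/6$ and $3n\ell$.*

*In both cases the upper bound is attained by Algorithm 1 with $s=n-1$, with probability $1-O(1/\log N)$.*

*Proof* For the upper bounds we stop Algorithm 1 when the budget is spent, and note that $\tau=N^{-1/2+o(1)}$. In case (i), apply Theorem 1 with $l=0$ and $j=\lfloor2a\rfloor$, so that $(j+1)/2>a$. If $j=0$, return the output of Step 2. In case (ii), take $l=\ell$ and $j=n-1$, so that $(j+1)n^l/2>a$.

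A method that succeeds with probability $1/2$ on the whole class succeeds with probability at least $1/2-o(1)$ on the random problem of Theorem 2. So (9) implies

$$\liminf_{N\to\infty}\frac{\operatorname{cost}(N,N^{-a})}{N}\ge L(n-1)+p .$$

In case (i), take $L=0$ and $p=\lfloor2a\rfloor$; nothing is needed if $p=0$. In case (ii), take $p=n-1$. The choice $L=0$ is always admissible. If $\ell\ge3$, so is $L=\ell-3$, because the right side of (9) is then below $2n^{\ell-2}\le n^\ell/2\le a$. □

The gap in (ii) closes for high accuracy and large dimension. As $a\to\infty$, the lower bound grows like $(n-1)\log a/\log n$. Theorem 1 gives the growth $(n+s)\log a/\log(s+1)$. For $s=\lceil n/\log n\rceil$, the ratio of these two coefficients tends to $1$ as $n\to\infty$.

## 5 Conclusions

Under Assumptions 1–3, a variable sample size method solves the SAA problem to any accuracy $N^{-a}$ in a number of passes that is bounded as $N\to\infty$. Work of order $o(N)$ reaches the residual $N^{-1/2+o(1)}$, and each of the next $n-1$ passes gains a further factor $N^{-1/2+o(1)}$. On this class no randomized method can save a fixed fraction of a pass when $a<n/2$ and $2a$ is not an integer. For $a\ge n/2$, the optimal number of passes grows logarithmically in $a$. Outside these assumptions, the safeguard retains the guarantee of [9].

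The cost bounds are asymptotic in $N$ for fixed dimensions. The logarithmic factors have not been optimized, and no claim is made about performance for moderate $N$. The exact number of passes remains open when $2a$ is an integer or $a\ge n/2$.

## 6 Appendix

We use the notation introduced before Lemma 5.

**Lemma 6** *Condition on the answers received by a deterministic strategy up to a bounded stopping time. Then each $A_i-\Pi_iA_i\Pi_i$ is determined. The matrices $\Pi_iA_i\Pi_i$ and the vectors $b_i$ of the unqueried indices are independent. These vectors have their original law, and $\Pi_iA_i\Pi_i$ has the law of $\Pi_iA_i'\Pi_i$, where $A_i'$ is a fresh copy of $A_i$.*

*Proof* The matrix $A_i$ is an isotropic Gaussian vector in the Euclidean space of symmetric matrices. In this space, $A\mapsto\Pi A\Pi$ is an orthogonal projection. Knowing $A$ on the kernel of $\Pi$ is equivalent to knowing $A-\Pi A\Pi$.

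Suppose that the assertion holds after $t$ queries. The next query is determined by the answers so far. It replaces one $\Pi_i$ by the projection $\Pi_i'$ onto a subspace of its range. The new information is $\Pi_iA_i\Pi_i-\Pi_i'A_i\Pi_i'$, and possibly $b_i$. By orthogonality, this is conditionally independent of $\Pi_i'A_i\Pi_i'$ and of the other unknown quantities. The assertion follows for fixed times by induction. For a stopping time, split according to its value. □

**Lemma 7** *Fix $b\in\mathbb R^d$, $r\in(0,1]$, a matrix $B$ with $\|B-I\|\le3N^{-1/4}$, a set $U\subseteq\{1,\dots,N\}$ and orthogonal projections $\Pi_i$, $i\in U$. With independent $A_i$ as in (6), put*

$$Y=\frac1N\sum_{i\in U}\Pi_iA_i\Pi_i,\qquad z=-(B+rY)^{-1}b,\qquad|y|_U=\frac1N\Big(\sum_{i\in U}\|\Pi_iy\|^2\Big)^{1/2}.$$

*There is an event $\mathcal H$ of probability at least $1-CN^{-1/2}$ such that*

$$P\big(\mathcal H\cap\{|z|_U\ge\rho\}\cap\{|\tilde e^Tz-t|\le\varepsilon\}\big)\le\frac{C\varepsilon}{r\rho}$$

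*for all $\rho,\varepsilon>0$, all real $t$, and all unit vectors $\tilde e$ with $\|\Pi_i\tilde e\|\ge1/2$ for every $i\in U$.*

*Proof* For fixed vectors $y$ and $y'$,

$$\operatorname{Var}(y^TA_iy')=\vartheta^2\big(\|y\|^2\|y'\|^2+(y^Ty')^2\big).\tag{11}$$

Put $\hat z=-B^{-1}b$ and $\hat\rho=|\hat z|_U$. By (11), $E\|Y\|^2\le C/N$ and $E\|Y\hat z\|^2\le C\hat\rho^2$. So the event

$$\mathcal H=\{\|Y\|\le N^{-1/4},\ \|Y\hat z\|\le N^{1/4}\hat\rho\}$$

has the required probability.

On $\mathcal H$ we have $\|(B+rY)^{-1}-I\|\le CN^{-1/4}$. Since $z-\hat z=-r(B+rY)^{-1}Y\hat z$, we also have $\|z-\hat z\|\le2N^{1/4}\hat\rho$. The seminorm $|\cdot|_U$ is at most $N^{-1/2}\|\cdot\|$, so $|z|_U\le2\hat\rho$ on $\mathcal H$. We may therefore assume $\hat\rho\ge\rho/2$, since otherwise the event in the statement is empty.

Let $\sigma^2$ be the variance of $\tilde e^TY\hat z$. By (11), $\sigma\ge\vartheta\hat\rho/2$. Set $\zeta=\tilde e^TY\hat z/\sigma$ and $D=E(\zeta Y)$. Then $\zeta$ is standard normal, and $Y_0=Y-\zeta D$ is independent of $\zeta$. The definition of $D$ and the Cauchy-Schwarz inequality give

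$$\tilde e^TD\hat z=\sigma,\qquad\|D\hat z\|\le C\hat\rho,\qquad\|D\|\le CN^{-1/2}.$$

Condition on $Y_0$. The two inequalities that define $\mathcal H$ are convex in $\zeta$, so they describe an interval. On this interval,

$$\frac{d}{d\zeta}\,\tilde e^Tz=-r\,\tilde e^T(B+rY)^{-1}Dz=-r\big(\sigma+O(N^{-1/4}\hat\rho)\big)\le-cr\rho .$$

The values of $\zeta$ in the interval for which $|\tilde e^Tz-t|\le\varepsilon$ thus form a set of length at most $C\varepsilon/(r\rho)$. The density of $\zeta$ is bounded, and the assertion follows. □
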